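# Adaptive graph regularization quantizes sequencing noise below a sharp threshold

Claude

*Autonomous unpublished manuscript*

**Abstract.** The STARK method of Kubal et al. denoises a spatial transcriptomics image by minimizing a nonconvex objective jointly over the image and a weighted graph. Its stationary points are known to be consistent as the number of reads per pixel tends to infinity. We ask whether the method can invent cell types when that number stays fixed. For a weak ridge term and large neighbourhoods, we show that the objective reduces to entropy-constrained vector quantization of the multinomial noise, with an error bound independent of the number of genes. This gives the exact limiting risk of global minimizers and a sharp threshold in $\omega s_1^2$, where $\omega$ is the regularization strength and $s_1$ is the bandwidth in gene expression space. Above the threshold, global minimizers are consistent. Below it, they split even a homogeneous tissue into spurious types. On Lipschitz images, the alternating updates started from a purely spatial graph remain consistent down to $s_1\approx1/\omega$, which no initialization can improve by more than a logarithmic factor. Between the two thresholds, the algorithm succeeds only because it misses the global minimum.

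## 1. Introduction

A spatial transcriptomics experiment spreads a finite budget of reads over a tissue. As tissues grow and pixels shrink, each pixel receives few reads, and the image must be denoised before cell types can be identified. A denoiser that organizes the noise into tight clusters is especially harmful here, because such clusters look like cell types.

Kubal et al. [1] designed STARK for this setting. It combines kernel ridge regression with a graph Laplacian whose weights are learned along with the image. They prove that all stationary points approach the ground truth as the sequencing depth grows. As they point out, the raw data do so as well. That limit therefore cannot show whether the learned graph follows the tissue or the noise.

In this work we fix the depth, possibly at one read per pixel, and let the number of pixels grow. We determine when the graph locks onto the noise and which image results.

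### 1.1. Mathematical formulation

#### 1.1.1. Images and sequencing noise

The pixels $q_1,\dots,q_m$ form the $n\times n$ lattice on the unit torus, with $m=n^2$. The ground truth $F^\star$ takes values in the probability simplex $\Delta_d$, and we write $F_i=F(q_i)$. Pixel $i$ receives $r\ge1$ reads $j_{i1},\dots,j_{ir}\in[d]$ with law $F_i^\star$, and all reads are independent. The observations and the noise are
$$Y_i=\frac1r\sum_{u=1}^r e_{j_{iu}},\qquad V_i=Y_i-F^\star_i .$$
This is the multinomial model of [1], conditioned on equal depths.

We call $F^\star$ *$L$-regular* if
$$\frac1m\sum_i\ \max_{k:\,|q_k-q_i|\le h}|F^\star_k-F^\star_i|_1\le Lh\qquad\text{for all }h>0.$$
A *piecewise Lipschitz* image is one that is Lipschitz on each of finitely many regions with piecewise smooth boundaries. Such an image is $L$-regular with $L$ independent of $m$.

#### 1.1.2. The objective

STARK minimizes
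$$J(F,W)=\frac1m\sum_i|Y_i-F_i|^2+\lambda\|F\|_{\mathcal H^d}^2+\frac{\omega}{2m}\sum_{i,k}W_{ik}\Big\{|F_i-F_k|^2+s_1^2(\log W_{ik}-1)+\frac{s_1^2}{s_2^2}|q_i-q_k|^2\Big\}.$$
Here $F$ lies in a reproducing kernel Hilbert space $\mathcal H^d$, and $W$ is a row-stochastic matrix supported on the pairs with $|q_i-q_k|\le\tau$. We take $s_2=2\tau/3$, as in [1], and assume $2/n\le\tau\le1/4$.

The *spatial weights* are
$$P_{ik}=N^{-1}e^{-|q_i-q_k|^2/s_2^2}\,\mathbb 1\{|q_i-q_k|\le\tau\},$$
where $N$ normalizes the rows. Thus $P$ is symmetric, and $N\asymp m\tau^2$ is the effective number of neighbours. The algorithm of [1] starts at $W^0=P$ and alternates
$$F^{t+1}=\arg\min_F J(F,W^t),\qquad W^{t+1}=\arg\min_W J(F^{t+1},W).\tag{U}$$
These iterates converge to a stationary point [1, §3].

We assume that the kernel matrix $\mathbf K=[\mathcal K(q_i,q_k)/m]$ is invertible, and we identify images with their pixel values. The ridge term is then $\langle F,AF\rangle$, where $A=\lambda\mathbf K^{-1}$ and $\langle F,G\rangle=\frac1m\sum_iF_i\cdot G_i$. Set
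$$\beta=\tfrac12\,\omega s_1^2,\qquad \rho=\|A\|_{\rm op}.$$
We mostly take $\rho$ small, so that the denoising is done by the graph. Throughout, $\hat F$ is the image part of any measurably chosen global minimizer of $J$.

### 1.2. Overview of the results

Suppose that the graph sorts neighbouring pixels into interleaved groups according to their noise. Smoothing within the groups then improves the data fit. Because the weights are row-normalized, this sorting costs only $\beta$ times the Shannon entropy of the group label. It becomes profitable below a critical value $\beta_c^\star$, and we show that no other strategy does better.

The table summarizes the outcome for a fixed Lipschitz image with $\beta_c^\star>0$. For concreteness it takes $\tau=m^{-1/4}$, $\omega=m^{1/5}$ and $\rho\le1/m$. Comparisons with $\beta_c^\star$ are meant with a fixed margin.

| Bandwidth | Global minimizer | Limit of (U), spatial start | Limit of (U), graph first built from $Y$ |
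|---|---|---|---|
| $\omega s_1\ll(\log m)^{-1/2}$ | raw data | raw data | raw data |
| $\omega s_1\gg(\log m)^{1/2}$ and $\beta<\beta_c^\star$ | inconsistent | consistent | raw data |
| $\beta>\beta_c^\star$ and $s_1\ll(\log m)^{-1/2}$ | consistent | consistent | raw data |

### 1.3. Roadmap

Section 2 eliminates the graph and introduces the quantization problem. Section 3 states the main results, and Section 4 solves an example exactly. Section 5 contains the main proofs for global minimizers, and Section 6 discusses their scope. The remaining proofs are in Appendix A.

### 1.4. Summary of contributions

- We find the minimum value and the limiting risk of the STARK objective at fixed depth, together with a sharp consistency threshold (Theorem 3.1 and Corollary 3.2).
- We show that the condition $\omega s_1^2>2/r$ places every image above the threshold, and that the constant 2 is optimal (Proposition 2.1).
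- For small $\beta$ and any number of genes, we determine which individual reads survive in the output (Theorem 3.4).
- We prove that the spatial initialization avoids these failures in a range of bandwidths that is optimal up to a logarithm (Theorem 3.5 and Proposition 3.6).

### 1.5. Related work

**Adaptive weights.** The entropy penalty on the weights comes from Facciolo et al. [2] and Peyré et al. [3]. Awate and Whitaker [4] denoise by decreasing a kernel estimate of entropy, which resembles our functional $S$ below. The statistical guarantees of [1], and those of Aleotti et al. [5] for iterated graph Laplacians, concern vanishing noise.

Caroccia, Chambolle and Slepčev [6] allow nonvanishing noise in graph Mumford–Shah functionals. Their scaling is analogous to $\beta\to\infty$, and the noise only adds a constant to their limit. Arias-Castro, Salmon and Willett [7] show that weights built directly from the data work at low noise, and explain why they fail at high noise. Presmoothing as a remedy is studied in [8].

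**Quantization and clustering.** Our limiting problem, including its formulation with codebooks, is the entropy-constrained quantization of Chou, Lookabaugh and Gray [9]. Its critical multiplier is a slope at zero rate, which Marco and Neuhoff [10] determined for scalar Gaussian sources.

The closest limit theorem we know is due to Rajkowski [11]. He obtains the same variance-minus-entropy functional for the MAP partition of i.i.d. data in a Dirichlet process Gaussian mixture, and deduces that spurious clusters can appear. His estimator is a partition by construction. In STARK the partition has to emerge from soft weights on overlapping neighbourhoods. Our uniform law of large numbers follows the argument for $k$-means in [12].

**Overfitting thresholds.** The value $\beta_c^\star$ is a minimal penalty in the spirit of Birgé and Massart [13]. False signals caused by smoothing sequencing data were documented empirically by Andrews and Hemberg [14].

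### 1.6. Notation

We write $|\cdot|$ and $|\cdot|_1$ for the Euclidean and $\ell^1$ norms. For images, $\|F\|^2=\langle F,F\rangle$ and $\|F\|_\infty=\max_i|F_i|$. The symbol $\operatorname{avg}$ denotes an average over all pixels, and $\operatorname{avg}_T$ an average over $i\in T$. Entropy $H$ and relative entropy $\mathrm{KL}$ use natural logarithms. Constants $c,C>0$ may change from line to line.

An *$\ell$-tiling* partitions the lattice into rectangles with between $\ell$ and $2\ell-1$ pixels on each side. One exists for every integer $1\le\ell\le n$.

## 2. From adaptive weights to quantization

### 2.1. Eliminating the graph

Given $F$, put $\chi_{ik}=e^{-|F_i-F_k|^2/s_1^2}$. The Gibbs variational principle gives
$$S_i(F):=-\log\sum_kP_{ik}\chi_{ik}=\min_{W_{i\cdot}}\Big\{\sum_kW_{ik}\frac{|F_i-F_k|^2}{s_1^2}+\mathrm{KL}(W_{i\cdot}\|P_{i\cdot})\Big\}.$$
The minimum is attained at $W(F)_{ik}=P_{ik}\chi_{ik}/\sum_lP_{il}\chi_{il}$, and $0\le S_i\le\log N$. Define
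$$S=\operatorname{avg}S_i,\qquad \Phi_b(F)=\|Y-F\|^2+bS(F),\qquad \mathcal D_W(F)=\frac1m\sum_{i,k}W_{ik}|F_i-F_k|^2 .$$
The variational formula implies
$$\mathcal D_{W(F)}(F)\le s_1^2S(F)\le\mathcal D_P(F).\tag{2.1}$$
Up to an additive constant, $\min_WJ(F,W)=\Phi_\beta(F)+\langle F,AF\rangle$. Hence
$$\Phi_\beta(\hat F)\le\Phi_\beta(G)+\langle G,AG\rangle\le\Phi_\beta(G)+\rho\quad\text{for all }\Delta_d\text{-valued }G.\tag{2.2}$$

For fixed $W$, let $\bar W=(W+W^T)/2$ and $(\mathbf L_WF)_i=\sum_k\bar W_{ik}(F_i-F_k)$. The image update solves $(I+A+\omega\mathbf L_W)F=Y$, so $\|F\|\le\|Y\|\le1$. It follows that
$$(I+\omega\mathbf L_W)F=Y-AF,\qquad\|AF\|\le\rho,\qquad\|AF\|_\infty\le\rho\sqrt m.\tag{2.3}$$
The matrix $(I+\omega\mathbf L_W)^{-1}$ is symmetric and stochastic, so it is a contraction in both norms.

### 2.2. The quantization problem and its critical value

For a finitely supported random vector $X$ and $b>0$, define
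$$D_b(X)=\min_\Pi\ \big\{\mathbb E|X-\mathbb E[X\mid\Pi]|^2+bH(\Pi)\big\},$$
where $\Pi$ ranges over the partitions of the support of $X$.

A *codebook* is a finite family of points $z_a$ with weights $w_a>0$ satisfying $\sum_aw_a\le1$. Its cost function is $\phi(x)=\min_a\{|x-z_a|^2+b\log(1/w_a)\}$. Partitioning by the minimizing index and applying Gibbs' inequality gives
$$\mathbb E\phi(X)\ge D_b(X).\tag{2.4}$$
Equality holds for the cell means and cell probabilities of an optimal partition.

Now let $Y^{(p)}\sim\frac1r\mathrm{Multinomial}(r,p)$, which has total variance $\sigma_p^2=(1-|p|^2)/r$. Put $v(\Pi)=\mathbb E|\mathbb E[Y^{(p)}\mid\Pi]-p|^2$, and define
$$\Gamma_p(b)=\max_\Pi\{v(\Pi)-bH(\Pi)\},\qquad \beta_c(p)=\max_{\Pi:\,H(\Pi)>0}\frac{v(\Pi)}{H(\Pi)},$$
with $\beta_c(p)=0$ at the vertices of $\Delta_d$. Then $D_b(Y^{(p)})=\sigma_p^2-\Gamma_p(b)$. The gain $\Gamma_p(b)$ is continuous in $p$, and it is convex and nonincreasing in $b$. It is positive for $b<\beta_c(p)$ and zero otherwise.

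**Proposition 2.1 (Size of the threshold).** *Suppose that $p_*:=\max_jp_j<1$, and let $\kappa(p)=\sup_{x\in\Delta_d\setminus\{p\}}|x-p|^2/\mathrm{KL}(x\|p)$. Then*
$$\frac{(1-p_*)^2}{1+r\log(1/p_*)}\le\beta_c(p)\le\frac{\kappa(p)}r\le\frac1{r\max\{1,\log(1/p_*)-1\}}.$$
*Moreover, $r\beta_c(p)\to\kappa(p)$ as $r\to\infty$, and $\kappa(\frac12,\frac12)=1$.*

The proof is in Appendix A. In particular, $\beta_c\le1/r$ always holds, and no smaller constant works for all $p$ and $r$. As $p_*\to0$, we have $\beta_c(p)\sim1/(r\log(1/p_*))$ uniformly in $r$, so the most abundant gene determines the threshold.

## 3. Theoretical results

### 3.1. Global minimizers

Write $\bar\sigma^2=\operatorname{avg}\sigma^2_{F_i^\star}$ and $\bar\Gamma=\operatorname{avg}\Gamma_{F^\star_i}$.

**Theorem 3.1 (Quantization of the noise).** *Let $F^\star$ be $L$-regular, and put*
$$\varepsilon=\omega^{-1/3}+N^{-1/8}+\tau^{1/2}+\rho .$$
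*There is a constant $C$, depending only on $\beta$ and $L$, such that the following hold.*

*(a) $\big|\mathbb E\Phi_\beta(\hat F)-\bar\sigma^2+\bar\Gamma(\beta)\big|\le C\varepsilon$.*

*(b) For every $\alpha\in[\frac12,2]$,*
$$(1-\alpha)\,\mathbb E\|\hat F-F^\star\|^2\le\frac{\bar\Gamma(\alpha\beta)}\alpha-\bar\Gamma(\beta)+C\varepsilon .$$

*(c) Suppose that $F^\star\equiv p$ and that a unique partition $\Pi$ attains $\Gamma_p(\beta)$. Let $Q$ send each point to the mean of its cell. Then, for some $C'=C'(\beta,p,r)$,*
$$\mathbb E\operatorname{avg}|\hat F_i-Q(Y_i)|^2\le C'\varepsilon .$$

Part (b) bounds the risk from above when $\alpha<1$ and from below when $\alpha>1$. In part (c), $Q$ takes at least two values if $\beta<\beta_c(p)$. The output then consists of several well-separated expression profiles, scattered independently over a tissue that has only one.

For a fixed image, define
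$$\Gamma_\infty(b)=\int\Gamma_{F^\star(q)}(b)\,dq,\qquad\beta_c^\star=\operatorname*{ess\,sup}_q\beta_c(F^\star(q)).$$

**Corollary 3.2 (Sharp threshold and exact risk).** *Fix $d$, $r$ and a piecewise Lipschitz image. Let $m,N\to\infty$ and $s_1,\tau,\rho\to0$.*

*(a) If $\liminf\beta>\beta_c^\star$ and $\omega\tau\to0$, then $\mathbb E\|\hat F-F^\star\|^2\to0$.*

*(b) If $\limsup\beta<\beta_c^\star$, then $\liminf\mathbb E\|\hat F-F^\star\|^2>0$.*

*(c) If $\beta$ is held at a point of differentiability of the convex function $\Gamma_\infty$, then*
$$\mathbb E\|\hat F-F^\star\|^2\longrightarrow\Gamma_\infty(\beta)-\beta\,\Gamma_\infty'(\beta).$$

Both results are proved in Section 5.1. In part (a) of the corollary, the hypothesis $\rho\to0$ can be weakened to $\langle F^\star,AF^\star\rangle\to0$. Failure also persists under a stronger ridge, and it requires neither a lattice nor large neighbourhoods.

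**Proposition 3.3 (Arbitrary pixels and ridge).** *Let $F^\star\equiv p$. For any placement of the pixels and any positive hyperparameters,*
$$2\sigma_p\big(\mathbb E\|\hat F-F^\star\|^2\big)^{1/2}\ge\frac{\Gamma_p((1+\rho)\beta)}{1+\rho}-\langle F^\star,AF^\star\rangle .$$

The proof is in Appendix A.

### 3.2. Many genes

For small $\beta$, the minimizer can be described read by read. Let $F^\star\equiv p$. For a set of reads $B\subseteq[r]$, define
$$Y_i^B=\frac1r\sum_{u\in B}e_{j_{iu}},\qquad\pi_i(B)=\max\Big\{\frac1N,\ \prod_{u\in B}p_{j_{iu}}\Big\},\qquad c_i(B)=\frac{r-|B|}{r^2}+\beta\log\frac1{\pi_i(B)},$$
and let $c_i^*=\min_Bc_i(B)$.

**Theorem 3.4 (Which reads survive).** *Let $\beta\le\frac12$. There is a constant $C_r$, depending only on $r$, such that*
$$\mathbb E\operatorname{avg}\ \min_{B\subseteq[r]}\Big\{|\hat F_i-Y_i^B|^2+c_i(B)-c_i^*\Big\}\le C_r\Big(\beta\log\frac1\beta+\omega^{-1/2}+\rho\Big).$$

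The proof is in Section 5.2. No relation between $d$ and $m$ is assumed. The theorem says that $\hat F_i$ keeps a set of reads of nearly minimal cost and deletes the others. The minimal cost is
$$c_i^*=\min\Big\{\beta\log N,\ \sum_{u=1}^r\min\big(r^{-2},\ \beta\log(1/p_{j_{iu}})\big)\Big\}.$$
In the first alternative, the pixel keeps all its reads. In the second, it keeps exactly the reads of the genes with
$$p_j\ge e^{-1/(\beta r^2)}.\tag{3.1}$$
The abundances of the other genes have squared norm at most $e^{-1/(\beta r^2)}$, so at this accuracy deleting their reads amounts to denoising them. In the second alternative, therefore, rare genes are denoised and abundant genes are returned raw.

### 3.3. The alternating updates

**Theorem 3.5 (Spatial initialization).** *Run (U) from $W^0=P$.*

*(a) If $F^\star$ is $L$-regular, then for every $t\ge1$,*
$$\mathbb E\|F^t-F^\star\|^2\le8\Big(1+\frac8\beta\Big)^{t-1}\big(\omega^{-1}+N^{-1/2}+L\omega\tau+\rho\big).$$

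*(b) Let $F^\star$ be $L$-Lipschitz in the Euclidean norm, let $\omega\ge2$, and put*
$$\delta=L\tau+\frac1\omega+\sqrt{\frac{\log m}{\omega N}}+\rho\sqrt m .$$
*There is an absolute constant $C$ such that, if $s_1\ge C\delta\sqrt{\log\omega}$, then with probability at least $1-1/m$,*
$$\sup_{t\ge1}\|F^t-F^\star\|_\infty\le C\delta\sqrt\omega .$$

Part (a) allows tissue boundaries, and gives consistency of any fixed number of updates for every fixed $\beta>0$. Part (b) also covers the limit point. The next result shows that the bandwidth condition is nearly necessary and that the initialization matters.

**Proposition 3.6 (Collapse to the data).**

*(a) Every stationary point $(F,W)$ of $J$ satisfies $\operatorname{avg}|F_i-Y_i|\le\omega s_1\sqrt{\log N}+\rho$.*

*(b) Suppose that $\delta':=\sqrt2\,\omega Ne^{-1/(rs_1)^2}+\rho\sqrt m\le1/(5r)$. If (U) is started from $W^0=W(Y)$, then $\|F^t-Y\|_\infty\le\delta'$ for all $t\ge1$.*

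Both results are proved in Appendix A. Together with Corollary 3.2 they give the table in Section 1.2, where $\delta\asymp1/\omega$.

## 4. An exactly solvable example

Consider a homogeneous tissue with $d\ge2$ equally expressed genes, so that $F^\star\equiv p=(1/d,\dots,1/d)$.

**Many genes.** Fix $r$, let $d,N,\omega\to\infty$ and $\rho\to0$, and suppose that
$$\beta\,r\min\{\log N,\ r\log d\}\to\theta\in(0,\infty).$$
The cost $c_i(B)$ is a concave function of $|B|$. It equals $1/r$ at $B=\emptyset$ and tends to $\theta/r$ at $B=[r]$. Theorem 3.4 therefore gives an all-or-nothing transition. If $\theta<1$, then $\mathbb E\|\hat F-Y\|^2\to0$. If $\theta>1$, then $\mathbb E\|\hat F-F^\star\|^2\to0$.

**One read per pixel.** For $r=1$ and fixed $d$, the thresholds of both the objective and the algorithm are explicit. Put
$$g(u)=\frac{e^{u^2}+d-1}d,\qquad\gamma_d=\sqrt2\,\min_{u>0}\frac{g(u)}u .$$

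**Proposition 4.1.** *Let $r=1$.*

*(a) We have $\beta_c(p)=(d-1)/(d\log d)$. For $\beta<\beta_c(p)$, the unique optimal quantizer is $Q(y)=y$.*

*(b) Fix $\omega,\gamma>0$. Let $m\to\infty$ with $N/\log m\to\infty$, $\rho\sqrt m\to0$, and $(1+\omega)s_1\to\gamma$ in probability. For each $t\ge1$, the iterates from $W^0=P$ satisfy $\|F^t-p-x_tV\|_\infty\to0$ in probability, where*
$$x_0=0,\qquad x_{t+1}=\frac{g(u_t)}{g(u_t)+\omega},\qquad u_t=\frac{\sqrt2(1+\omega)}\gamma\,x_t .$$
*The limit $\lim_{\omega\to\infty}\lim_{t\to\infty}x_t$ equals $0$ if $\gamma\ge\gamma_d$, and equals $1$ otherwise.*

*(c) Choose $s_1$ as in [1, Appendix C.1], namely as the $0.75$-quantile of the differences $|F^1_i-F^1_k|$ between distinct neighbours. Then $\gamma=\sqrt2$, and $\gamma\ge\gamma_d$ if and only if $d\ge15$.*

The proof is in Appendix A. In this order of limits, the quantile rule removes all of the noise with fifteen genes and none of it with fourteen.

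## 5. Proofs of key results

Two lemmas connect $S$ with Shannon entropy. The first extracts a codebook from an arbitrary image, with no dependence on $d$.

**Lemma 5.1.** *Let $F$ be an image and $T$ a set of pixels, and put $M=\sum_k\max_{i\in T}P_{ik}$. Let $0<\epsilon\le\frac12$, $\Lambda\ge0$ and $\eta=2s_1\sqrt{\Lambda+2\log(1/\epsilon)}$.*

*There are labels $a(i)\in\{0,\dots,K\}$ for $i\in T$, centres $z_1,\dots,z_K$ among the values of $F$, and weights $w_0,\dots,w_K\ge\epsilon e^{-\Lambda}/4$ with sum at most $1$, such that*
$$S_i(F)\ge\log\frac1{w_{a(i)}}+\Lambda\,\mathbb 1\{a(i)=0\}-\log M-4\epsilon\qquad(i\in T),$$
*and $|F_i-z_{a(i)}|\le\eta$ whenever $a(i)\ne0$.*

*Proof.* Define a probability measure and its smoothing by
$$\nu=M^{-1}\sum_k\Big(\max_{i\in T}P_{ik}\Big)\delta_{F_k},\qquad f(z)=\int e^{-|z-z'|^2/s_1^2}\,d\nu(z').$$
Then $S_i(F)\ge-\log f(F_i)-\log M$ for $i\in T$.

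Give label $0$ to the pixels with $f(F_i)\le\epsilon e^{-\Lambda}$, and set $w_0=\epsilon$. For $a=1,2,\dots$, let $z_a$ be the value of an unlabelled pixel at which $f$ is largest. Give label $a$ to every unlabelled pixel whose value is within $\eta$ of $z_a$. Stop when all of $T$ is labelled.

The balls $B_a$ of radius $\eta/2$ about the centres are disjoint, and
$$f(z_a)\le\nu(B_a)+e^{-\eta^2/(4s_1^2)}=\nu(B_a)+\epsilon^2e^{-\Lambda}\le\nu(B_a)+\epsilon f(z_a).$$
Hence the weights $w_a=(1-\epsilon)^2f(z_a)$, for $a\ge1$, sum to at most $1-\epsilon$. Each is at least $\epsilon e^{-\Lambda}/4$. If $a(i)=a\ge1$, the greedy choice gives $f(F_i)\le f(z_a)\le e^{4\epsilon}w_a$. ∎

**Lemma 5.2.** *Suppose that the values $G_k$, $k\in T$, are i.i.d. and finitely supported. Put $P(i,T)=\sum_{k\in T}P_{ik}$. Then*
$$\mathbb ES_i(G)\le H(G_i)-\log P(i,T)\qquad(i\in T).$$
*This holds for any stochastic matrix with $P_{ik}\le P_{ii}$ for all $i,k$.*

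*Proof.* Fix a value $z$ of probability $w>0$. Let $\xi_k=\mathbb 1\{G_k=z\}$ and $U=\sum_{k\in T}P_{ik}\xi_k$, with the convention $0/0=0$. Exchanging $\xi_i$ and $\xi_k$ and using $P_{ik}\le P_{ii}$ shows that $\mathbb E[\xi_k/U]\ge\mathbb E[\xi_i/U]$ whenever $P_{ik}>0$. Summing over these $k\in T$ gives
$$1\ge\sum_kP_{ik}\,\mathbb E[\xi_k/U]\ge P(i,T)\,w\,\mathbb E[1/U\mid\xi_i=1].$$
On $\{\xi_i=1\}$ we have $S_i(G)\le\log(1/U)$. Apply Jensen's inequality and average over $z$. ∎

### 5.1. Proof of Theorem 3.1 and Corollary 3.2

Put $\epsilon=\max\{s_1^{2/3},N^{-1/8}\}$, and let $\mathbb B$ be the ball of radius $4$ about the origin. Constants below are uniform for $b$ in compact subsets of $(0,\infty)$.

**Step 1: A lower bound for arbitrary bounded data.** We claim that for any independent, finitely supported $X_i\in\mathbb B$,
$$\mathbb E\min_F\big\{\|X-F\|^2+bS(F)\big\}\ge\operatorname{avg}D_b(X_i)-C\epsilon.\tag{5.1}$$
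Since $D_b(X_i)\le16$, we may assume $\epsilon\le\frac12$. Projection onto $\mathbb B$ increases neither term of the objective, so we may also assume $F_i\in\mathbb B$.

Take an $\ell$-tiling with $\ell=\lceil\epsilon n\tau\rceil$. Each tile $T$ has diameter at most $3\epsilon\tau$. It also has $|T|^{1/2}\ge c\epsilon^{-3}$, because $n\tau\asymp\sqrt N\ge\epsilon^{-4}$.

As $i$ moves within $T$, the weight $P_{ik}$ changes by at most $C\epsilon/N$, unless $q_k$ lies in an annulus of radius $\tau$ and width $6\epsilon\tau$. That annulus contains at most $C\epsilon N$ pixels, each of weight at most $1/N$. Thus $M\le1+C\epsilon$.

Apply Lemma 5.1 with $\Lambda=16/b$, so that $\eta\le C\epsilon$, and set $z_0=0$. Since $|X_i-z_0|^2\le b\Lambda$, the resulting codebook satisfies
$$|X_i-F_i|^2+bS_i(F)\ge\phi(X_i)-C\epsilon\qquad(i\in T).$$

This codebook depends on the data, so we need a uniform bound. The function $\psi(x)=\phi(x)-|x|^2$ is a minimum of at most $C/\epsilon$ affine functions. Their slopes have norm at most $8$, and their intercepts lie in $[0,C\log(1/\epsilon)]$. By Cauchy–Schwarz, this class of affine functions has Rademacher average at most $C\log(1/\epsilon)|T|^{-1/2}$ on $T$.

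Rademacher averages are subadditive under pointwise minima. This follows from $2\min(f,f')=f+f'-|f-f'|$ and the contraction lemma, which says that composition with a 1-Lipschitz function does not increase them [15, Lemma 26.9]. Symmetrization now yields
$$\mathbb E\sup_\psi\ \operatorname{avg}_T\big(\mathbb E\psi(X_i)-\psi(X_i)\big)\le C\epsilon^{-1}\log(1/\epsilon)\,\epsilon^3\le C\epsilon .$$
Each fixed codebook satisfies (2.4) at every pixel, and the term $|X_i|^2$ does not depend on the codebook. Averaging over the tiles proves (5.1).

**Step 2: A matching upper bound.** We construct a random $\Delta_d$-valued image $G$ such that, for all $s_1>0$,
$$\mathbb E\Phi_b(G)\le\bar\sigma^2-\bar\Gamma(b)+C\sqrt\tau.\tag{5.2}$$
Take an $\ell$-tiling with $\ell=\lceil n\sqrt\tau\rceil\ge2n\tau$. Let $p_T$ be the value of $F^\star$ at one pixel of the tile $T$. Coupling the reads one by one produces i.i.d. copies $Y_i'$ of $Y^{(p_T)}$, for $i\in T$, with $\mathbb E|Y_i-Y_i'|\le|F_i^\star-p_T|_1$. Regularity then gives $\operatorname{avg}\mathbb E|Y_i-Y_i'|\le CL\sqrt\tau$.

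Let $G_i=Q_T(Y_i')$, where $Q_T$ is an optimal quantizer for $D_b(Y^{(p_T)})$. By Lemma 5.2,
$$\mathbb E\big[|Y_i-G_i|^2+bS_i(G)\big]\le D_b(Y_i')+2\sqrt2\,\mathbb E|Y_i-Y_i'|-b\log P(i,T).$$
An optimal codebook for $Y_i$ has a cost function that is $2\sqrt2$-Lipschitz on $\Delta_d$. So (2.4) gives $D_b(Y_i')\le D_b(Y_i)+2\sqrt2\,\mathbb E|Y_i-Y_i'|$.

Every pixel has a closed quadrant of its neighbourhood inside its tile, so $P(i,T)\ge\frac14$. Moreover, $P(i,T)=1$ outside a fraction $4\sqrt\tau$ of the pixels. Averaging proves (5.2).

**Step 3: Rescaling the noise.** For $\alpha\in[\frac12,2]$, put $X=F^\star+V/\alpha$. Then $X_i\in\mathbb B$, and
$$\alpha\|X-F\|^2=\|Y-F\|^2+(\alpha^{-1}-1)\|V\|^2+(\alpha-1)\|F-F^\star\|^2 .$$
By scaling, $\alpha D_{b/\alpha}(X_i)=D_{\alpha b}(Y_i)/\alpha$. Apply (5.1) with multiplier $b/\alpha$. For every bounded random image $F$, we obtain
$$(1-\alpha)\,\mathbb E\|F-F^\star\|^2\le\mathbb E\Phi_b(F)-\bar\sigma^2+\frac{\bar\Gamma(\alpha b)}\alpha+C\epsilon.\tag{5.3}$$
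Take $b=\beta$ and $F=\hat F$, and note that $s_1^{2/3}=(2\beta/\omega)^{1/3}$. Combining (5.3) with (2.2) and (5.2) proves part (b). The same three inequalities with $\alpha=1$ prove part (a).

**Step 4: Identifying the minimizer.** In the setting of part (c), let $X_i=Y_i+t(Y_i-Q(Y_i))$ and $\Delta=\mathbb E|Y_i-Q(Y_i)|^2$.

There are finitely many partitions, and $\Pi$ is strictly optimal at $t=0$. We can therefore fix $t=t(\beta,p,r)\in(0,1]$ such that $Y_i\mapsto X_i$ is injective and $\Pi$ still attains $D_{(1+t)\beta}(X_i)$. The cell means are unchanged, so
$$D_{(1+t)\beta}(X_i)=(1+t)^2\Delta+(1+t)\beta H(\Pi).$$
Insert the identity
$$|X_i-F_i|^2=(1+t)|Y_i-F_i|^2-t|Q(Y_i)-F_i|^2+t(1+t)|Y_i-Q(Y_i)|^2$$
into (5.1), with $b=(1+t)\beta$. This gives
$$t\,\mathbb E\|\hat F-Q(Y)\|^2\le(1+t)\big(\mathbb E\Phi_\beta(\hat F)-\Delta-\beta H(\Pi)\big)+C\epsilon .$$
By part (a), the right side is at most $C\varepsilon$. This proves Theorem 3.1.

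**Step 5: The threshold.** Convergence of Riemann sums gives $\bar\Gamma\to\Gamma_\infty$ pointwise. Also, $\Gamma_\infty(b)=0$ exactly when $b\ge\beta_c^\star$.

For part (a) of the corollary, fix $b<\liminf\beta$ and $\alpha\in[\frac12,1)$ with $\alpha b>\beta_c^\star$. Regularity gives $\mathcal D_W(F^\star)\le L\tau$ for every admissible $W$. Using $G=F^\star$ in (2.2), and then (2.1), we eventually have
$$\mathbb E\Phi_b(\hat F)\le\mathbb E\Phi_\beta(\hat F)\le\bar\sigma^2+L\omega\tau+\langle F^\star,AF^\star\rangle .$$
Now (5.3) shows that the risk tends to zero.

For part (b), fix $b$ strictly between $\limsup\beta$ and $\beta_c^\star$. Cauchy–Schwarz gives
$$\mathbb E\|Y-\hat F\|^2\ge\bar\sigma^2-2\bar\sigma\big(\mathbb E\|\hat F-F^\star\|^2\big)^{1/2}.\tag{5.4}$$
By (2.2) and (5.2), the left side is at most $\bar\sigma^2-\Gamma_\infty(b)+o(1)$. The claim follows because $\Gamma_\infty(b)>0$.

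For part (c), let $m\to\infty$ in Theorem 3.1(b). Divide by $1-\alpha$, and let $\alpha\to1$ from each side. ∎

### 5.2. Proof of Theorem 3.4

Constants here depend only on $r$. Take an $\ell$-tiling with $\ell=\lceil n\tau/4\rceil$. Each tile has diameter at most $\tau$ and size $|T|\asymp N$. Thus $M\le C$, and $P_{ik}\ge c/|T|$ for $i,k\in T$.

**Step 1: Upper bound.** Choose a minimizer $B_i^*$ of $c_i$ that is either $[r]$ or the set of reads satisfying (3.1). Let $G_i=Y_i^{B_i^*}$.

Two given reads are both deleted and belong to the same gene with probability at most $e^{-1/(\beta r^2)}\le\beta r^2$. Hence
$$\mathbb E|Y_i-G_i|^2\le\mathbb E(r-|B_i^*|)/r^2+C\beta .$$

Let $\hat\mu$ be the empirical law of $G$ on $T$. Then $\operatorname{avg}_TS_i(G)\le H(\hat\mu)+C$. Let $\mu$ be the equal mixture of $\hat\mu$ and the laws of $\frac1r\mathrm{Multinomial}(u,p)$ for $u=0,\dots,r$. By construction, $\mu(G_i)\ge c\,\pi_i(B_i^*)$. Gibbs' inequality gives $H(\hat\mu)\le\operatorname{avg}_T\log(1/\mu(G_i))$. Together with (2.2), this yields
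$$\mathbb E\Phi_\beta(\hat F)\le\mathbb E\operatorname{avg}c_i^*+C\beta+\rho.\tag{5.5}$$

**Step 2: Assigning a set of reads to each pixel.** Let $F$ be any $\Delta_d$-valued image. On each tile, apply Lemma 5.1 with $\epsilon=\frac12$ and $\Lambda=2/\beta$, so that $\eta\le C\omega^{-1/2}$.

For $a\ge1$, let $\mathcal A_a$ be the set of genes at which $z_a$ exceeds $\beta$, and let $\mathcal A_0=\emptyset$. These sets have at most $1/\beta$ elements. Put $B_i=\{u:j_{iu}\in\mathcal A_{a(i)}\}$ and $Z_i=Y_i-Y_i^{B_i}$. The vectors $Z_i$ and $Y_i^{B_i}$ have disjoint supports, so
$$|Y_i-F_i|^2=|Y_i^{B_i}-F_i|^2+|Z_i|^2-2Z_i\cdot F_i .$$
We have $|Z_i|^2\ge(r-|B_i|)/r^2$. If $a(i)\ne0$, then $Z_i\cdot F_i\le\beta+\eta$. If $a(i)=0$, then $2Z_i\cdot F_i\le2=\beta\Lambda$. In both cases,
$$|Y_i-F_i|^2+\beta S_i(F)\ge|Y_i^{B_i}-F_i|^2+\frac{r-|B_i|}{r^2}+\beta\log\frac1{w_{a(i)}}-C(\beta+\eta).\tag{5.6}$$

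**Step 3: Counting pixels that share reads.** Let $n_i(B)$ be the number of $k\in T$ with $Y_k\ge Y_i^B$ coordinatewise. At most $n_i(B_i)$ pixels of $T$ share the pair $(a(i),Y_i^{B_i})$.

Given the label, the second entry of this pair has at most $(1+1/\beta)^r$ possible values. So $w_a(1+1/\beta)^{-r}$ defines a subprobability measure on pairs. Comparing it with their empirical law by Gibbs' inequality gives
$$\operatorname{avg}_T\log\frac1{w_{a(i)}}\ge\operatorname{avg}_T\log\frac{|T|}{n_i(B_i)}-r\log(1+1/\beta).\tag{5.7}$$

Condition on the reads of pixel $i$. A union bound shows that $n_i(B)$ has conditional mean at most
$$1+|T|\,r^r\prod_{u\in B}p_{j_{iu}}\le C|T|\pi_i(B).$$
Therefore $\zeta_i=\sum_Bn_i(B)/(|T|\pi_i(B))$, which does not depend on $F$, satisfies $\mathbb E\log\zeta_i\le C$. By its definition,
$$\log\frac{|T|}{n_i(B_i)}\ge\log\frac1{\pi_i(B_i)}-\log\zeta_i.\tag{5.8}$$

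**Step 4: Combining the bounds.** Take $F$ to be the pixelwise Euclidean projection of $\hat F$ onto $\Delta_d$. Then $\Phi_\beta(\hat F)\ge\Phi_\beta(F)+\|\hat F-F\|^2$. Inequalities (5.5)–(5.8) give
$$\mathbb E\operatorname{avg}\Big\{|\hat F_i-F_i|^2+|F_i-Y_i^{B_i}|^2+c_i(B_i)-c_i^*\Big\}\le C\Big(\beta\log\frac1\beta+\omega^{-1/2}+\rho\Big).$$
The first two terms sum to at least $\frac12|\hat F_i-Y_i^{B_i}|^2$, and $c_i(B_i)\ge c_i^*$. This proves the theorem. ∎

## 6. Discussion

At fixed depth, the STARK objective and the STARK algorithm have different thresholds. The objective is governed by $\omega s_1^2$, and the algorithm by $\omega s_1$. In the wide range between the two, replacing the alternating updates by an exact global solver would destroy consistency. Our results also support the argument in [1] for starting from a spatial graph, since an initial graph built from the data can make the updates return the data.

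The sharp results use a periodic lattice, equal depths, large neighbourhoods and a weak ridge. The experiments in [1] use small neighbourhoods and a substantial ridge, and we make no claim that their outputs contain spurious types. Also, $\beta_c^\star$ marks the onset of inconsistency, and the limiting risk just below it can be small.

Two questions remain open. One is the exact threshold when $\rho$ is of order one. The other is whether the limit of the spatially initialized updates is consistent for $\beta<\beta_c^\star$ when the image has boundaries. Theorem 3.5(a) covers only logarithmically many updates in that case.

## Appendix A. Deferred proofs

We first record a concentration bound. Since $\sum_kP_{ik}^2\le1/N$, we have $\mathbb E|(PV)_i|^2\le1/N$. Changing $Y_k$ changes $|(PV)_i|$ by at most $\sqrt2P_{ik}$. The bounded differences inequality and a union bound give
$$\|PV\|_\infty\le C\sqrt{(\log m)/N}\quad\text{with probability at least }1-1/m.\tag{A.1}$$

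**Proof of Proposition 2.1.** Consider a cell of probability $w$ and mean $x$. Conditionally on this cell, the reads are exchangeable, so each has law $x$. Their conditional joint law has relative entropy $\log(1/w)$ with respect to $p^{\otimes r}$. Relative entropy with respect to a product measure is superadditive, so
$$\log(1/w)\ge r\,\mathrm{KL}(x\|p)\ge r|x-p|^2/\kappa(p).$$
Averaging over the cells gives $\beta_c(p)\le\kappa(p)/r$.

Pinsker's inequality gives $|x-p|^2\le\frac12|x-p|_1^2\le\mathrm{KL}(x\|p)$, so $\kappa(p)\le1$. Letting $x\to p=(\frac12,\frac12)$ shows that $\kappa(\frac12,\frac12)=1$. Next, for $x$ supported in the support of $p$, Taylor's formula gives
$$\mathrm{KL}(x\|p)=\sum_{j:\,p_j>0}(x_j-p_j)^2\int_0^1\frac{(1-t)\,dt}{p_j+t(x_j-p_j)} .$$
Each integral decreases in $x_j$. At $x_j=1$ it equals $(\log(1/p_j)-1+p_j)/(1-p_j)^2$, which is at least $\log(1/p_*)-1$. This completes the upper bounds.

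For the lower bounds, split off a single value $y$ of probability $w$. This partition has $v(\Pi)\ge w|y-p|^2$ and $H(\Pi)\le w+w\log(1/w)$. Hence
$$\beta_c(p)\ge\frac{|y-p|^2}{1+\log(1/w)} .$$
Taking $y=e_j$ with $p_j=p_*$ gives the stated lower bound. For the limit, use the bound $w\ge(r+1)^{-d}e^{-r\mathrm{KL}(y\|p)}$ from [16, Theorem 11.1.4]. Let $y$ tend to an arbitrary $x\ne p$ as $r\to\infty$, with both supported in the support of $p$. This gives $\liminf r\beta_c(p)\ge\kappa(p)$. ∎

**Proof of Proposition 3.3.** Here $P$ is the row normalization of the spatial weights, so $P_{ik}\le P_{ii}$ still holds. Let $\Pi$, with quantizer $Q$, attain $\Gamma_p((1+\rho)\beta)$. Put
$$G_i=p+\frac{Q(Y_i)-p}{1+\rho}.$$
The second term is centred, so
$$\mathbb E\big[\|Y-G\|^2+\langle G,AG\rangle\big]\le\sigma_p^2-\frac{v(\Pi)}{1+\rho}+\langle F^\star,AF^\star\rangle .$$
Lemma 5.2 with $T=[m]$ gives $\mathbb ES(G)\le H(\Pi)$. Combine these bounds with the first inequality in (2.2) and with (5.4). ∎

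**Proof of Theorem 3.5(a).** Put $\varepsilon'=\omega^{-1}+N^{-1/2}+L\omega\tau+\rho$. We track the weight removed from the spatial graph,
$$b_t=\frac1m\sum_{i,k}(P_{ik}-W^t_{ik})_+,\qquad b_0=0 .$$
Write $F=F^{t+1}$ and $\mathcal D=\mathcal D_{W^t}(F)$. Comparing $F$ with $F^\star$ in the image update gives
$$\|F-F^\star\|^2+\tfrac\omega2\mathcal D\le2\langle V,F-F^\star\rangle+L\omega\tau+\rho .$$

Let $\tilde F$ be the pixelwise projection of $F$ onto $\Delta_d$. Since $(I+\omega\mathbf L_{W^t})^{-1}Y$ is $\Delta_d$-valued, (2.3) gives $\|F-\tilde F\|\le\rho$. Moreover,
$$\langle V,\tilde F\rangle=\langle V,(I-P)\tilde F\rangle+\langle PV,\tilde F\rangle\le\sqrt{2\mathcal D}+2b_t+\|PV\| .$$
Here we used $P\le W^t+(P-W^t)_+$ and the fact that $\Delta_d$ has diameter $\sqrt2$. Since $2\sqrt{2\mathcal D}\le\omega\mathcal D/4+8/\omega$ and $\mathbb E\langle V,F^\star\rangle=0$, we obtain
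$$\mathbb E\|F^{t+1}-F^\star\|^2+\tfrac\omega4\,\mathbb E\mathcal D\le4\,\mathbb Eb_t+8\varepsilon'=:y_t .$$

The new weights satisfy $W^{t+1}_{ik}\ge P_{ik}\chi_{ik}$. Therefore
$$(P_{ik}-W^{t+1}_{ik})_+\le P_{ik}(1-\chi_{ik})\le(P_{ik}-W^t_{ik})_++W^t_{ik}|F_i-F_k|^2/s_1^2 .$$
It follows that $b_{t+1}\le b_t+\omega\mathcal D/(2\beta)$, and so $y_{t+1}\le(1+8/\beta)y_t$. Since $y_0=8\varepsilon'$, the claim follows. ∎

**Proof of Theorem 3.5(b).** For lattice vectors $h$ with $|h|\le\tau$, write $\nabla_hF(q)=F(q+h)-F(q)$, and let $[F]=\max_h\|\nabla_hF\|_\infty$. We regard $P$ as convolution with a step distribution $P(h)$. Operator norms are taken with respect to $\|\cdot\|_\infty$.

*Step 1: Resolvent estimates.* We use the coin-tossing decomposition behind the Mineka coupling [17]. The measure $\nu(x)=\min\{P(x),P(x+h)\}$ has mass $c_0\ge c$, because its support contains the lattice points of a disc of radius $\tau/2$. Also $P\ge\frac12(\nu+\nu(\cdot-h))$. Thus, with probability $c_0$, a step of the walk contains an independent summand that is uniform on $\{0,h\}$.

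Let $B\sim\mathrm{Bin}(j,c_0)$ count these summands among $j$ steps. The $\ell^1$ distance between $\mathrm{Bin}(B,\frac12)$ and its unit shift is twice its largest atom, which is at most $2/\sqrt{B+1}$. Since $\mathbb E(B+1)^{-1}\le1/(c_0(j+1))$, we get
$$\|\nabla_hP^j\|\le C(j+1)^{-1/2}.$$
Splitting $P^j$ into two factors gives $\|\nabla_h\nabla_{h'}P^j\|\le C/(j+1)$.

Let $\vartheta=\omega/(1+\omega)$ and $\mathbf R=(I+\omega\mathbf L_P)^{-1}=(1-\vartheta)\sum_{j\ge0}\vartheta^jP^j$. Summing the series yields
$$\|\nabla_h\mathbf R\|\le C\omega^{-1/2},\qquad\|\nabla_h\nabla_{h'}\mathbf R\|\le C\omega^{-1}\log\omega.\tag{A.2}$$

We have $\mathbf RY=\mathbf RF^\star+(1-\vartheta)V+\vartheta\mathbf RPV$. The kernel of $\mathbf R$ has second moment at most $\omega\tau^2$, so $\|\mathbf RF^\star-F^\star\|_\infty\le L\tau\sqrt\omega$. On the event (A.1), it follows that
$$[\mathbf RY]\le C\delta,\qquad\|\mathbf RY-F^\star\|_\infty\le C\delta\sqrt\omega.\tag{A.3}$$

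*Step 2: An invariant set of graphs.* Suppose that $\bar W^t_{ik}=P_{ik}(1+\xi(q_i,q_k))$ with $|\xi|\le c_1/\log\omega$, where $c_1$ is a small absolute constant. This holds at $t=0$.

Write $F=F^{t+1}$ and $G_h(q)=\xi(q,q+h)\nabla_hF(q)$. By the symmetry of $\xi$ and $P$,
$$(\mathbf L_{W^t}-\mathbf L_P)F=\tfrac12\sum_hP(h)\nabla_{-h}G_h .$$
Equation (2.3) therefore becomes
$$F=\mathbf RY-\mathbf RAF-\frac\omega2\sum_hP(h)\,\nabla_{-h}\mathbf RG_h .$$
By (A.2) and (A.3), $[F]\le C\delta+Cc_1[F]$. For small $c_1$, this gives $[F]\le C\delta$. The same formula then gives $\|F-F^\star\|_\infty\le C\delta\sqrt\omega$.

Finally, $W^{t+1}_{ik}/P_{ik}\in[e^{-x},e^x]$ on every edge, where $x=[F]^2/s_1^2$. A large enough constant in the hypothesis on $s_1$ ensures that $e^x-1\le c_1/\log\omega$. This closes the induction. ∎

**Proof of Proposition 3.6.** (a) By convexity in each block, a stationary point satisfies (2.3) with $W=W(F)$. Using (2.1),
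$$\operatorname{avg}|(\mathbf L_WF)_i|\le\mathcal D_W(F)^{1/2}\le s_1\sqrt{S(F)}\le s_1\sqrt{\log N}.$$
The claim follows from $Y-F=\omega\mathbf L_WF+AF$.

(b) Set $F^0=Y$, and suppose that $\|F^t-Y\|_\infty\le\delta'$. If $Y_i\ne Y_k$, then $|Y_i-Y_k|\ge\sqrt2/r$, and so $|F^t_i-F^t_k|\ge1/r$. For such pairs, $\bar W^t_{ik}\le NP_{ik}e^{-1/(rs_1)^2}$. Hence
$$\|\mathbf L_{W^t}Y\|_\infty\le\sqrt2\,Ne^{-1/(rs_1)^2}.$$
By (2.3), $(I+\omega\mathbf L_{W^t})(F^{t+1}-Y)=-\omega\mathbf L_{W^t}Y-AF^{t+1}$. This gives $\|F^{t+1}-Y\|_\infty\le\delta'$. ∎

**Proof of Proposition 4.1.** (a) A partition of the genes into $K$ cells has $v(\Pi)=(K-1)/d$. By concavity in $k$, a cell of size $k$ contributes entropy
$$\frac kd\log\frac dk\ge\frac{d-k}{d-1}\cdot\frac{\log d}d .$$
Summing gives $H(\Pi)\ge(K-1)\log d/(d-1)$, with equality for $K=d$. Both claims follow.

(b) Set $F^0=p$, so that $W^0=W(F^0)$, and argue by induction on $t$. All errors below are uniform over the pixels and tend to zero in probability.

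If $F^t=p+x_tV+o(1)$, then $\chi_{ik}$ tends to $1$ when $Y_i=Y_k$, and to $e^{-u_t^2}$ otherwise. By (A.1), each row normalizer tends to $(1+(d-1)e^{-u_t^2})/d$. Hence $\bar W^t_{ik}=P_{ik}(1/g(u_t)+o(1))$ whenever $Y_i\ne Y_k$. Applying (A.1) again gives $\mathbf L_{W^t}V=V/g(u_t)+o(1)$. Therefore
$$(I+\omega\mathbf L_{W^t})(p+x_{t+1}V)=Y+o(1),$$
and (2.3) completes the induction.

The recursion is monotone, so $(x_t,u_t)$ increases to a limit $(x,u)$. Since $g\ge1$,
$$\frac{\sqrt2}\gamma(1-x_{t+1})\,g(u_t)\le u_{t+1}\le\frac{\sqrt2}\gamma\,g(u_t).$$
If $\gamma\ge\gamma_d$, the upper bound keeps $u_t$ at or below a minimizer of $g(u)/u$. Thus $x=O(1/\omega)$. If $\gamma<\gamma_d$, the lower bound gives
$$1-x\le\frac{\gamma u}{\sqrt2\,g(u)}\le\frac\gamma{\gamma_d}<1 .$$
Then $u\to\infty$ as $\omega\to\infty$, and the first of these inequalities forces $x\to1$.

(c) The first iterate does not depend on $s_1$, and it equals $p+V/(1+\omega)+o(1)$. The fraction of neighbouring pairs with $Y_i=Y_k$ tends to $1/d<\frac34$. The quantile therefore tends to $\sqrt2/(1+\omega)$, which gives $\gamma=\sqrt2$.

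Finally, $\sqrt2\ge\gamma_d$ holds exactly when $e^{u^2}\le1+d(u-1)$ for some $u>1$. For $d\ge15$, take $u=4/3$ and use $e^{16/9}<6$. For $d\le14$, the tangent line at $u=1.3$ and the bound $e^{1.69}>5.4$ give, for all $u\ge1$,
$$e^{u^2}\ge5.4\,\big(0.22+2.6(u-1)\big)>1+14(u-1).\qquad∎$$
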